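# HOW MUCH MUST A GROWTH MODEL CHANGE TO MAKE MONOTONIC PATHS OPTIMAL?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akao (2025) found that monotonic paths lose very little value in three growth models with chaotic optimal paths. He suggested that a slight change of the model, such as a friction, might then make them optimal. This study determines how large the change must be in the worst case. We consider concave one-state models with free disposal, a monotone Lipschitz utility function, and an optimal policy function that raises stocks below an interior steady state and lowers stocks above it. The discount factor is fixed. Changes in utility must preserve concavity and are measured in the supremum norm. If monotonic paths lose at most $\varepsilon$ from every initial stock, a change of order $\varepsilon^{1/3}$ makes every optimal path monotonic, and this exponent cannot be improved. For frictions, which leave the utility of a constant stock unchanged, no bound tending to zero with $\varepsilon$ exists. If the gradient of utility is $M$-Lipschitz, with $M\ge1$ and $\varepsilon\le1$, the worst-case orders are exactly $\min\{\sqrt{M\varepsilon},\varepsilon^{1/3}\}$ for general changes and $\min\{\sqrt{M\varepsilon},1\}$ for frictions. The lower bounds hold at every discount factor and use unimodal optimal policies.

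**Keywords.** Adjustment cost; Monotonic path; Optimal growth; Value loss.

**2020 MSC.** 91B62, 90C39.

## 1. INTRODUCTION

Concave growth models can have chaotic optimal paths, as Boldrin and Montrucchio [4], Deneckere and Pelikan [6], and Nishimura and Yano [11] showed. Akao [1] asked what a planner gives up in these models by choosing a path that never changes direction. He computed value loss ratios between about $10^{-5}$ and $10^{-13}$. He then suggested [1, Section 5] that, when the loss is so small, a slight modification of the model may make monotonic paths optimal. His candidates were frictions, such as the costs of resizing firms and rebuilding capital.

If this is right, optimal fluctuations that add little value are also fragile: they disappear once a small omitted cost is restored. The suggestion is not proved or quantified in [1], and we know of no later work that does so. This study gives upper and lower bounds of the same order.

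We fix the technology and the discount factor and allow the utility function to be replaced by another concave function. The original model has free disposal and a monotone Lipschitz utility function. Its optimal policy function crosses the diagonal once in the interior, from above. We suppose that monotonic paths lose at most $\varepsilon$ from every initial stock.

The first result supports the suggestion. There is always a concave utility function within order $\varepsilon^{1/3}$ of the original under which all optimal paths are monotonic. An example shows that the exponent $1/3$ is the best possible. Without concavity, a change of order $\varepsilon$ would suffice.

The second result shows that the suggestion can fail for frictions. We construct models whose value loss tends to zero, while every concavity-preserving friction that makes monotonic paths optimal exceeds a fixed size. A bound on the curvature of utility removes this obstacle. Proportional adjustment costs of order $\sqrt\varepsilon$ then suffice, and in the worst case no concave modification has a smaller order. Theorem 4.3 gives the joint dependence on the loss and the curvature.

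Earlier results on the removal of cycles are not stated in terms of value loss. Benhabib and Nishimura [3] relate monotonicity and oscillation of optimal paths to the sign of the cross derivative of utility. Herrendorf and Valentinyi [7] find that adjustment costs remove local indeterminacy in a two-sector model with externalities. That first-order changes in behavior can have second-order costs is familiar from Akerlof and Yellen [2] and Chetty [5], and this idea underlies the square root in our smooth case. The cube root has a different source, explained in Section 3. Our proofs use Akao's description of the monotonic path, support prices (see McKenzie [8]), and the approach of Mitra and Sorger [9] to constructing a model with a prescribed policy and value function.

Section 2 sets out the model. Section 3 gives the upper bounds, and Section 4 gives the matching examples. Section 5 discusses the results. The proofs are collected in the Appendix.

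## 2. MODEL

**2.1. Optimal growth model.** Fix $\rho\in(0,1)$ and consider
$$V_c(x)=\max\sum_{t=0}^\infty\rho^tu(x_t,x_{t+1})\quad\text{subject to }(x_t,x_{t+1})\in D,\ x_0=x,$$
where $D=\{(x,y):x\in[0,1],\ y\in\Gamma(x)\}$. A *model* is a pair $(\Gamma,u)$ with the following properties.

- **(A.Γ)** $\Gamma(x)=[0,\gamma(x)]$, where $\gamma:[0,1]\to[0,1]$ is continuous, concave and nondecreasing, $\gamma(0)=0$, and $\gamma(x)>x$ on $(0,1)$.
- **(A.U)** $u$ is concave, nondecreasing in $x$ and nonincreasing in $y$, and $|u(x,y)-u(x',y')|\le|x-x'|+|y-y'|$.
- **(A.H)** Each $x$ has a unique optimal successor $h_c(x)$. There is $s\in(0,1)$ such that $h_c(x)>x$ on $(0,s)$ and $h_c(x)<x$ on $(s,1]$.

The function $V_c$ is continuous, concave and nondecreasing. The function $h_c$ is continuous, so $h_c(s)=s$.

Compared with [1], we state convexity of $D$ and free disposal explicitly. We also add a Lipschitz condition, whose constant fixes the unit of utility. Our upper bounds do not need the following further assumptions of the kind made in [1], but our examples satisfy them.

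- **(A.S)** $u$ is strictly increasing in $x$, strictly decreasing in $y$, and strictly increasing along the diagonal. For some $x^p\in(0,s)$, $h_c$ is strictly increasing on $[0,x^p]$ and strictly decreasing on $[x^p,1]$.

We say that $u$ has *curvature at most $M$* if it is differentiable and its gradient is $M$-Lipschitz on $D$ in the Euclidean norm. The value $M=\infty$ imposes no restriction.

**2.2. Value loss and modifications.** Let $V_m(x)$ be the largest value of a nondecreasing or nonincreasing feasible path from $x$. The *value loss* is
$$L(u)=\max_{x\in[0,1]}\{V_c(x)-V_m(x)\}.$$
Akao's *value loss ratio* at $x>0$ is $(V_c(x)-V_m(x))/(V_c(x)-V_c(0))$. Since $V_c(x)-V_c(0)\le1/(1-\rho)$, a uniform bound $r$ on this ratio gives $L(u)\le r/(1-\rho)$.

**Definition 2.1.** A *modification* is a continuous concave function $v:D\to\mathbb R$. It is *frictional* if $v\le u$ and $v(y,y)=u(y,y)$ for all $y$. With $\|\cdot\|$ the supremum norm on $D$, let
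$$\Delta(u)=\inf\{\|v-u\|:\ v\text{ is a modification and }L(v)=0\}.$$
Let $\Delta_f(u)$ be the same infimum over frictional modifications.

Clearly $\Delta\le\Delta_f$. The condition $L(v)=0$ requires only that some optimal path from each stock be monotonic. Our lower bounds use this weak requirement. The modifications in Propositions 3.2 and 3.3(b) make every optimal path monotonic.

## 3. MODIFICATIONS THAT MAKE MONOTONIC PATHS OPTIMAL

Throughout this section, $(\Gamma,u)$ is a model and $L(u)\le\varepsilon$, where $\varepsilon>0$. We start with a benchmark. If concavity may be abandoned, the necessary change is proportional to the loss.

**Proposition 3.1.** *Every continuous $v$ with $L(v)=0$ satisfies $\|v-u\|\ge(1-\rho)L(u)/2$. There is a continuous, possibly non-concave, $v$ with $L(v)=0$ and $\|v-u\|\le\varepsilon/\rho$.*

The next proposition is the main upper bound.

**Proposition 3.2.** *There is a modification $v$, strictly increasing in $x$ and strictly decreasing in $y$, under which every optimal path is monotonic and*
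$$\|v-u\|\le20\,(\varepsilon/\rho^2)^{1/3}.$$

The idea is as follows. Best monotonic paths that cross $s$ stop in an interval around $s$. We either collapse this interval to a point or turn all its points into steady states. The second operation needs shadow prices that remain almost constant from one period to the next. Among $n$ equally spaced stocks in an interval of length $\eta$, there is one whose price changes by only $O(1/n+n\varepsilon/\eta)$. Using such prices for the neighboring stocks costs $O(\eta)$. The three errors balance when $\eta$ and $1/n$ are of order $\varepsilon^{1/3}$.

This construction changes the utility of constant paths. Under a curvature bound, ordinary adjustment costs suffice. Write $z^+=\max\{z,0\}$ and $\gamma^*=\max_x(\gamma(x)-x)$.

**Proposition 3.3.** (a) *$\Delta_f(u)\le1/(1-\rho)$.*

(b) *Suppose that $u$ has curvature at most $M\in(0,\infty)$, and put $\kappa=5\sqrt{M\varepsilon/(\rho(1-\rho))}$. If $\kappa_+\ge\kappa/\sqrt{\gamma^*}$ and $\kappa_-\ge\kappa$, every optimal path under*
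$$v(x,y)=u(x,y)-\kappa_+(y-x)^+-\kappa_-(x-y)^+$$
*is monotonic. In particular, $\Delta_f(u)\le\kappa$.*

## 4. LOWER BOUNDS

**4.1. Two families of examples.** In this section, $c$, $C$ and $w_0$ are positive constants that depend only on $\rho$. Both families use the technology $\gamma(x)=\min\{1,x/\rho\}$.

**Proposition 4.1.** *For $0<w\le w_0$ and $0<\tau\le w^2$, there is a model satisfying (A.S), with curvature at most $C/w$, whose value loss and value loss ratios are at most $C\tau^2/w$, and for which*
$$\Delta(u)\ge c\,\tau/w.$$

Taking $\tau=w^2$ gives a loss of order at most $w^3$ and a distance of order at least $w$. In this example, the largest stock is optimally reduced to about $w$ below the steady state. It then recovers by steps of order $\tau$. The recovery is so slow that giving it up costs very little. However, every nearby concave model retains both the fall and the incentive to recover.

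**Proposition 4.2.** *For $0<w\le w_0$, there is a model satisfying (A.S), with curvature at most $C/w$, whose value loss and value loss ratios are at most $Cw$, and for which*
$$\Delta_f(u)\ge c.$$
*The lower bound holds for every modification $v$ with $L(v)=0$ that agrees with $u$ on the diagonal, whether or not $v\le u$.*

**4.2. The worst-case size of the modification.** The examples match the upper bounds in both parameters.

**Theorem 4.3.** *Fix $\rho\in(0,1)$. For $M\in[1,\infty]$ and $\varepsilon\in(0,1]$, take suprema over all models with curvature at most $M$ and $L(u)\le\varepsilon$. Then*
$$\sup\Delta(u)\asymp\min\{\sqrt{M\varepsilon},\ \varepsilon^{1/3}\},\qquad \sup\Delta_f(u)\asymp\min\{\sqrt{M\varepsilon},\ 1\},$$
*where $\asymp$ denotes equality up to positive factors depending only on $\rho$. The same holds if (A.S) is imposed.*

Table 1. Worst-case order as $\varepsilon\to0$

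| Permitted change | No curvature bound | Fixed curvature bound |
|---|---|---|
| Any concave modification | $\varepsilon^{1/3}$ | $\varepsilon^{1/2}$ |
| Frictional modification | $1$ | $\varepsilon^{1/2}$ |

## 5. DISCUSSION

Within the class studied here, a small value loss does imply that a nearby concave model has monotonic optimal paths. The nearest such model can nevertheless be much farther away than the loss suggests. Dividing the loss by a thousand reduces the worst-case order of the distance only by a factor of ten.

Whether an omitted friction can account for the difference depends on curvature. The worst-case friction is small precisely when $M\varepsilon$ is small. A computed value loss therefore cannot, by itself, establish that optimal fluctuations are fragile to adjustment costs. Together with a curvature bound it can, and Proposition 3.3 then gives an explicit cost schedule.

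The lower bounds are worst-case statements. They do not give the distances for the three chaotic models examined in [1], and we do not claim that our examples are chaotic. We have also not determined the best dependence on $\rho$, or treated several interior steady states or several capital goods.

## References

[1] K. Akao, The monotonic path and its value loss when an optimal path is non-monotonic, Commun. Optim. Theory 2025 (2025), 50.

[2] G.A. Akerlof, J.L. Yellen, Can small deviations from rationality make significant differences to economic equilibria?, Amer. Economic Rev. 75 (1985), 708-720.

[3] J. Benhabib, K. Nishimura, Competitive equilibrium cycles, J. Economic Theory 35 (1985), 284-306.

[4] M. Boldrin, L. Montrucchio, On the indeterminacy of capital accumulation paths, J. Economic Theory 40 (1986), 26-39.

[5] R. Chetty, Bounds on elasticities with optimization frictions: A synthesis of micro and macro evidence on labor supply, Econometrica 80 (2012), 969-1018.

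[6] R. Deneckere, S. Pelikan, Competitive chaos, J. Economic Theory 40 (1986), 13-25.

[7] B. Herrendorf, Á. Valentinyi, Determinacy with capital adjustment costs and sector-specific externalities, CEPR Discussion Paper 2665, 2001.

[8] L.W. McKenzie, Optimal economic growth, turnpike theorems and comparative dynamics, In: K.J. Arrow, M.D. Intriligator (eds.), Handbook of Mathematical Economics, vol. III, North-Holland, 1986.

[9] T. Mitra, G. Sorger, Rationalizing policy functions by dynamic optimization, Econometrica 67 (1999), 375-392.

[10] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965), 273-299.

[11] K. Nishimura, M. Yano, Nonlinear dynamics and chaos in optimal growth: An example, Econometrica 63 (1995), 981-1001.

[12] R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

## 6. APPENDIX

### 6.1. Preliminary lemmas

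In Sections 6.1–6.4, $(\Gamma,u)$ is a model with $L(u)\le\varepsilon$. Write $V=V_c$, $h=h_c$ and $W(y)=u(y,y)/(1-\rho)$. A stock is *steady* if the constant path from it is optimal.

Let $v$ be a modification and $y\in(0,1)$, so that $(y,y)$ is interior to $D$. If $(\alpha,\beta)$ is a supergradient of $v$ at $(y,y)$, we call $\rho\alpha+\beta$ a *drift* of $v$ at $y$. The drifts at $y$ form a compact interval. Summing the supergradient inequality along a feasible path from $y$ gives
$$\sum_{t\ge0}\rho^tv(x_t,x_{t+1})\le\frac{v(y,y)}{1-\rho}+(\rho\alpha+\beta)\sum_{t\ge0}\rho^t(x_{t+1}-y).\tag{6.1}$$

**Lemma 6.1.** (a) *A stock $y\in(0,1)$ is steady for $v$ if and only if $0$ is a drift of $v$ at $y$.*

(b) *All drifts of $u$ are positive on $(0,s)$ and negative on $(s,1)$.*

(c) *If $y\in(0,s)$ and all drifts of $v$ at $y$ are positive, every optimal successor of $y$ under $v$ exceeds $y$. If $y\in(s,1)$ and all are negative, every optimal successor is below $y$.*

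*Proof.* (a) Sufficiency follows from (6.1). Conversely, let $y$ be steady and let $\tilde V$ be the value function of $v$. For small $|t|$,
$$\tilde V(y+\rho t)\ge v(y+\rho t,y+t)+\rho\tilde V(y+t),$$
with equality at $t=0$. On taking one-sided derivatives, the terms in $\tilde V$ cancel. The derivatives of $v$ in both directions $\pm(\rho,1)$ are therefore nonpositive, so the interval of drifts contains $0$.

(b) The interval of drifts is upper hemicontinuous in $y$ and omits $0$ for $y\ne s$. Its sign is thus constant on each side of $s$. Take $0<y<(1-\rho)s$. The optimal path from $y$ rises until it first reaches $[s,1]$, if it ever does. If this happens at date $T+1$, the terms $t\ge T$ of the last sum in (6.1) total at least $\rho^T(s-y/(1-\rho))>0$. The whole sum is therefore positive, and $V(y)>W(y)$ forces a positive drift. The argument near $1$ is symmetric.

(c) Consider the first case. For $\lambda\in[0,1]$, all drifts of $(1-\lambda)u+\lambda v$ at $y$ are positive. By (a), its optimal successors of $y$ form a compact interval that omits $y$. This interval is upper hemicontinuous in $\lambda$ and lies above $y$ at $\lambda=0$. Hence it lies above $y$ at $\lambda=1$. The second case is symmetric. □

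Define
$$g(x)=\arg\max_{y\in\Gamma(x)}\{u(x,y)+\rho W(y)\},\qquad a=\min g([s,1]),\qquad b=\max g([0,s]).$$
Call $x$ a *crossing stock* if $s$ lies weakly between $x$ and $h(x)$. The next lemma adapts [1, Propositions 3.3–3.5] to our assumptions.

**Lemma 6.2.** (a) *If $h(x)\le s$, then $g(x)\subset[0,s]$. If $h(x)\ge s$, then $g(x)\subset[s,1]$.*

(b) *If $x$ is a crossing stock and $y\in g(x)$, then $u(x,y)+\rho W(y)\ge V(x)-\varepsilon$.*

(c) *We have $a\le s\le b$. Each $y\in(s,b]$ belongs to $g(x)$ for some $x\in(0,s)$ with $h(x)>s$. Each $y\in[a,s)$ belongs to $g(x)$ for some $x\in(s,1]$ with $h(x)<s$.*

*Proof.* The concave function $u(x,\cdot)+\rho V$ decreases strictly away from $h(x)$. It dominates $u(x,\cdot)+\rho W$, with equality at $s$. This gives (a).

For (b), suppose that $x\le s\le h(x)$. A path with $x_1\le s$ is worth at most $u(x,s)+\rho W(s)$. A monotonic path with $x_1>s$ is nondecreasing, and its continuation from $x_1$ is worth at most $W(x_1)$. This is trivial if $x_1=1$, and otherwise follows from (6.1) and Lemma 6.1(b). Thus $V_m(x)=u(x,y)+\rho W(y)$. The other case is symmetric.

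Finally, $g$ is upper hemicontinuous with compact interval values, so it maps intervals onto intervals. Since $g(0)=\{0\}$ and $g(s)=\{s\}$, (c) follows from (a). □

For $p\ge0$, let $T_p$ be the lowest affine function of slope $p$ that dominates $V$ on $[0,1]$. Put $E_p=T_p-W\ge0$. We say that $p$ *supports* $x$ if $T_p(x)=V(x)$. Every $p\ge0$ supports some stock, every $x>0$ has a supporting price, and supporting prices are nonincreasing in the stock. Call $(p,q)\in\mathbb R_+^2$ a *price pair* if
$$u(x,y)\le T_p(x)-\rho T_q(y)\quad\text{on }D.$$

Every $p\ge0$ belongs to a price pair $(p,q)$. Indeed, by the Bellman equation, the concave function $\rho V(y)$ lies below the convex function $\min\{T_p(x)-u(x,y):(x,y)\in D\}$ on $[0,1]$. An affine function lies between them [12, Theorem 31.1]. If its slope is negative, we can replace it by its value at $1$, because $V$ is nondecreasing. Its slope is the required $\rho q$.

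A price pair has the following properties. Setting $x=y$ gives
$$\rho E_q\le E_p.\tag{6.2}$$
If $p$ supports $x$, then
$$u(x,z)+\rho T_q(z)\le V(x)\quad\text{for all }z\in\Gamma(x).\tag{6.3}$$
Equality must hold at $z=h(x)$, and $q$ supports $h(x)$. If $x$ is also a crossing stock, (6.3) and Lemma 6.2(b) give
$$E_q(y)\le\varepsilon/\rho\quad\text{for }y\in g(x).\tag{6.4}$$

**Lemma 6.3.** *There are prices $0\le q_-\le q_+\le1/\rho$ with the following properties.*

(a) *Each $y\in[a,b]$ has a price $r(y)\in[q_-,q_+]$ with $E_{r(y)}(y)\le\varepsilon/\rho$.*

(b) *$E_{q_-}(b)\le2\varepsilon/\rho$ and $E_{q_+}(a)\le2\varepsilon/\rho$.*

(c) *There are price pairs $(q_-,q'_-)$ and $(q_+,q'_+)$ with $q'_\pm\in[q_-,q_+]$.*

(d) *For $x\in(0,s)$, the function $z\mapsto u(x,z)+\rho q_-z$ comes within $\varepsilon$ of its maximum over $\Gamma(x)$ at some $z\le b$. For $x\in(s,1]$, the function $z\mapsto u(x,z)+\rho q_+z$ does so at some $z\ge a$.*

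*Proof.* By Lemma 6.1(a), $u$ has a supergradient $(p^0,-\rho p^0)$ at $(s,s)$, where $p^0\in[0,1]$. Summing the supergradient inequality gives $V(x)\le W(s)+p^0(x-s)$. Hence $p^0$ supports $s$, and $(p^0,p^0)$ is a price pair.

Let $Q$ be the set of $q$ that occur in a price pair $(p,q)$ with $p^0$ weakly between $p$ and $q$. Put $q_-=\inf Q$ and $q_+=\sup Q$. If $q\in Q$ exceeds $p^0$, the corresponding $p$ supports some $x\ge s$, and $h(x)\le s<\gamma(x)$. Since $h(x)$ maximizes $u(x,z)+\rho qz$, the Lipschitz condition gives $\rho q\le1$. Thus $q_+\le1/\rho$.

(a) Put $r(s)=p^0$. For $y\ne s$, take $x$ from Lemma 6.2(c) and a price pair $(p,q)$ with $p$ supporting $x$. As $x$ and $h(x)$ lie on opposite sides of $s$, we have $q\in Q$. By (6.4), we can take $r(y)=q$.

(b) If $q\in Q$ and $q<p^0$, the corresponding $p$ supports some $x\le s$, and $h(x)\ge s$. By (6.4), $E_q(y)\le\varepsilon/\rho$ for some $y\in[s,b]$. This also holds for $q=p^0$, and by compactness it holds for $q=q_-$. For that $y$,
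$$T_{q_-}(b)\le W(y)+\varepsilon/\rho+r(b)(b-y)\le T_{r(b)}(b)+\varepsilon/\rho\le W(b)+2\varepsilon/\rho.$$
The proof for $q_+$ is symmetric.

(c) The price $q_-$ supports some $x\ge s$. We first find a price pair $(q_-,q)$ with $q\ge q_-$. If $x>s$, any pair will do, because $q$ supports $h(x)<x$.

If $x=s$, let $p_*$ be the least price supporting $s$, and take a pair $(p_*,q_*)$. Then $q_*$ supports $s$, so $q_*\ge p_*$. On the prices supporting $s$, $T_p$ is affine in $p$. A convex combination of $(p_*,q_*)$ and $(p^0,p^0)$ therefore gives the desired pair.

In both cases, either $q\le p^0$ or $q\in Q$. Hence $q\le q_+$.

The argument for $q_+$ is symmetric unless $q_+$ supports $0$. In that case, $T_q\ge T_{q_+}$ for all $q\ge q_+$, so any pair $(q_+,q)$ with $q>q_+$ can be replaced by $(q_+,q_+)$.

(d) Let $x\in(0,s)$, and take a pair $(p,q)$ with $p$ supporting $x$. Since $p\ge p^0$, we have $q\ge q_-$. Let $y=h(x)$ if $h(x)\le s$, and take $y\in g(x)$ otherwise. Then $y\le b$. By (6.3) and Lemma 6.2(b),
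$$u(x,z)+\rho qz\le u(x,y)+\rho qy+\varepsilon\quad\text{for all }z\in\Gamma(x).$$
For $z\ge y$, this remains true with $q_-$ in place of $q$, which proves the claim. The case $x>s$ is symmetric. □

### 6.2. Proposition 3.1

Replacing $u$ by $v$ changes the value of each path by at most $\|v-u\|/(1-\rho)$. This gives the first claim.

For the second, take
$$v(x,y)=\min\{u(x,y)+\varepsilon/\rho,\ V(x)-\rho V(y)\}.$$
No path from $x_0$ is worth more than $V(x_0)$ under $v$. Follow $h$ until a crossing stock $x$ is reached, if one ever is. Then move to $y\in g(x)$ and stay there. This path is monotonic. Lemma 6.2(b) gives $V(x)-\rho V(y)-u(x,y)\le\varepsilon$ and $V(y)-W(y)\le\varepsilon/\rho$. The second term of the minimum is therefore attained at every date, and the path is worth $V(x_0)$. □

### 6.3. Proposition 3.2

Adding a multiple of $x-\rho y$ to a utility function changes no optimal path. If $\varepsilon>\rho^2$, we can therefore take $v=u(0,0)+(x-\rho y)-\frac\rho2|y-x|$, under which only constant paths are optimal.

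Otherwise, put
$$n=\lfloor(\rho^2/\varepsilon)^{1/3}\rfloor,\qquad\eta=\rho/n.$$
Then $\varepsilon/\rho^2\le n^{-3}$ and $10/n<20(\varepsilon/\rho^2)^{1/3}$.

The function $E_p-E_{p'}$ is affine with slope $p-p'$. Hence
$$(p'-p)(y-z)\le E_p(z)+E_{p'}(y).\tag{6.5}$$
Comparing $p$ with $r(y)$ in the same way gives
$$E_p(y)\le E_p(z)+1/n+|y-z|/\rho\qquad(y\in[a,b],\ p\in[q_-,q_+]).\tag{6.6}$$

**Step 1: The new steady states and their prices.** We construct an interval $S=[a',b']\subset[a,b]$ containing $s$, with $a'-a\le4\eta$ and $b-b'\le4\eta$. We also construct finitely many pairs $(\ell,m)$ of affine functions with slopes in $[q_-,q_+]$. With $Z$ the minimum of the functions $\ell$, they will satisfy:

- (i) $Z$ has slope $q_+$ on $[0,a']$ and slope $q_-$ on $[b',1]$, and $Z\le W+5/n$ on $S$.
- (ii) $m\ge Z$ on $[0,1]$, and $\ell\ge m$ on $S$.
- (iii) $u(x,y)\le\ell(x)-\rho m(y)+10/n$ on $D$.

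*Suppose that $b-a<4\eta$.* Take $S=\{s\}$ and the two pairs
$$\ell_\pm(x)=W(s)+q_\pm(x-s),\qquad m_\pm(y)=W(s)+q'_\pm(y-s).$$
Properties (i) and (ii) are immediate. By Lemma 6.3(b) and (6.6), $T_{q_\pm}-\ell_\pm=E_{q_\pm}(s)\le7/n$. Since also $m_\pm\le T_{q'_\pm}$, property (iii) holds.

*Suppose that $b-a\ge4\eta$.* Take $S=[a,b]$. Call $z\in S$ *good* if (iii) holds for $\ell=m=T_{r(z)}$. We claim that each subinterval of $S$ of length $2\eta$ contains a good point.

Choose $y_0<\dots<y_{n+1}$ in the subinterval, with spacing $\eta/n$. Let $r_j=r(y_j)$, and take price pairs $(r_j,q_j)$. By (6.2), both $E_{r_j}(y_j)$ and $E_{q_j}(y_j)$ are at most $n^{-3}$. By (6.5), for $1\le j\le n$ both $r_j$ and $q_j$ lie in
$$\Big[r_{j+1}-\frac2{\rho n},\ r_{j-1}+\frac2{\rho n}\Big].$$
The sum of $r_{j-1}-r_{j+1}$ over these $j$ telescopes and is at most $2/\rho$. Hence $|q_j-r_j|\le6/(\rho n)$ for some $j$. The functions $T_{q_j}$ and $T_{r_j}$ differ by at most $n^{-3}$ at $y_j$. Thus $\rho|T_{q_j}-T_{r_j}|\le7/n$ on $[0,1]$, and $y_j$ is good.

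Consequently there is a finite set $Y\subset[a+\eta,b-\eta]$ of good points such that each point of $S$ is within $3\eta$ of $Y$. Include the pairs $(T_{r(z)},T_{r(z)})$ for $z\in Y$, and put $Z_0=\min_{z\in Y}T_{r(z)}$. By (6.6),
$$W\le Z_0\le W+5/n\quad\text{on }S.$$

Let $z_a,z_b\in Y$ attain the minimum defining $Z_0$ at $a$ and $b$, respectively. Add the two pairs
$$\ell_-(x)=Z_0(b)+q_-(x-b),\qquad m_-(y)=Z_0(b)+\min\{q'_-,r(z_b)\}(y-b),$$
$$\ell_+(x)=Z_0(a)+q_+(x-a),\qquad m_+(y)=Z_0(a)+\max\{q'_+,r(z_a)\}(y-a).$$
The ordering of the slopes shows that $Z=Z_0$ on $S$, and gives (i). The function $m_-$ is a convex combination of $\ell_-$ and $T_{r(z_b)}$, and $m_-\le\ell_-$ to the left of $b$. With the symmetric facts for $m_+$, this gives (ii).

For (iii), Lemma 6.3(b) and (6.2) give $E_{q'_-}(b)\le2n^{-3}$. As $b-z_b\ge\eta$, (6.5) yields $q'_--r(z_b)\le3/(\rho n)$. Therefore
$$T_{q_-}-\ell_-\le\frac2n,\qquad m_--T_{q'_-}\le\frac5n+\frac3{\rho n}\quad\text{on }[0,1].$$
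Since $(q_-,q'_-)$ is a price pair, (iii) holds for $(\ell_-,m_-)$. The proof for $(\ell_+,m_+)$ is symmetric.

**Step 2: The modification.** The functions $N_\pm(x)=\max_{z\in\Gamma(x)}\{u(x,z)+\rho q_\pm z\}$ are continuous, concave and nondecreasing. Let $K(x,y)$ be the minimum of all the functions $\ell(x)-\rho m(y)$ and the two functions
$$N_\pm(x)-\rho q_\pm y+5/n.$$
The latter two are at least $u(x,y)+5/n$. For a small $\theta>0$, define
$$v_0=\min\{u+10/n,\ K\},\qquad v(x,y)=v_0(x,y)-\theta|y-x|-\theta\operatorname{dist}(y,S).$$
Both functions are continuous and concave. By (iii), $\|v_0-u\|\le10/n$. By (i) and (ii),
$$v_0(x,y)\le K(x,y)\le Z(x)-\rho Z(y),\quad\text{with equalities if }x=y\in S.\tag{6.7}$$

Summing (6.7) along a path shows that the value function $\tilde V$ of $v$ satisfies $\tilde V\le Z$, with equality on $S$. Because of the term $\theta|y-x|$, the constant path is the only optimal path from a stock in $S$.

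**Step 3: No optimal path jumps over $S$.** Let $x<a'$, and let $y>b'$ be feasible from $x$. Put $\psi(z)=u(x,z)+\rho q_-z$. We claim that
$$v_0(x,y)+\rho q_-y\le v_0(x,b')+\rho q_-b'.\tag{6.8}$$
The slopes of $K(x,\cdot)$ are at most $-\rho q_-$, so the left side is at most $K(x,b')+\rho q_-b'$. It remains to bound it by $\psi(b')+10/n$.

This is immediate if $\psi(y)\le\psi(b')$. Otherwise, concavity gives $\psi\le\psi(b')$ on $[0,b']$. The function $\psi$ is $1$-Lipschitz, by (A.U) and $0\le\rho q_-\le1$. Lemma 6.3(d) now gives
$$N_-(x)\le\psi(b')+4\eta+\varepsilon\le\psi(b')+5/n.$$
The left side of (6.8) is at most $N_-(x)+5/n$, so the claim follows.

By (6.8), (i) and the terms in $\theta$,
$$v(x,y)+\rho\tilde V(y)\le v(x,y)+\rho Z(y)<v(x,b')+\rho\tilde V(b').$$
Thus $y$ is not optimal. Symmetrically, no $x>b'$ has an optimal successor below $a'$.

**Step 4: Optimal paths move toward $S$.** Let $y\in(b',1)$. Each supergradient of $K$ at $(y,y)$ has the form $(p,-\rho q)$ with $q\ge q_-$. By concavity and (6.7),
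$$(p-\rho q)(y-b')\le K(y,y)-K(b',b')\le(1-\rho)q_-(y-b').$$
Hence $p\le q$, and all drifts of $K$ at $y$ are nonpositive. Those of $u$ are negative, since $y>s$.

Each supergradient of $v_0$ is a convex combination of supergradients of $u$ and $K$. The two terms in $\theta$ add at most $(1-\rho)\theta-\theta<0$ to a drift. All drifts of $v$ at $y$ are therefore negative. By Lemma 6.1(c), every optimal successor of $y$ is below $y$. Symmetrically, optimal moves from $(0,a')$ are upward.

No path can rise from $1$ or leave $0$. Thus every optimal path moves monotonically toward $S$, never jumps over it, and stops if it enters it.

Finally, $v_0$ is nondecreasing in $x$ and nonincreasing in $y$. Adding $3\theta(x-\rho y)/\rho$ to $v$ makes it strictly monotone in each variable and changes no optimal path. For small $\theta$, the stated bound holds. □

### 6.4. Proposition 3.3

(a) The drifts of $u$ lie in $[-1,1]$. Subtracting $|y-x|/(1-\rho)$ adds the interval $[-1,1]$ to them. Every interior stock then becomes steady by Lemma 6.1(a), and the endpoints do so by continuity.

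(b) The drift $d(y)=\rho u_1(y,y)+u_2(y,y)$ is $2M$-Lipschitz and vanishes at $s$. For $y\in[a,b]$, Lemma 6.3(a) gives $V(y)-W(y)\le\varepsilon/\rho$. Consider the path that moves to a feasible $y+t$ and stays there. The curvature bound gives
$$d(y)t-Mt^2\le(1-\rho)\{u(y,y+t)+\rho W(y+t)-W(y)\}\le(1-\rho)\varepsilon/\rho.\tag{6.9}$$

Suppose that $A=\max_{[a,s]}d$ is positive. Between a maximizer and $s$ there is a stock $y$ with $d(y)=A/2$. It is at least $A/(4M)$ away from both. By concavity of $\gamma$,
$$\gamma(y)-y\ge\gamma^*\min\{y,1-y\}\ge\gamma^*A/(4M).$$
Taking $t=\gamma^*A/(4M)$ in (6.9) gives $\gamma^*A^2/(16M)\le(1-\rho)\varepsilon/\rho$. Hence $A<(1-\rho)\kappa_+$. The same argument on $[s,b]$, with a downward step and $1$ in place of $\gamma^*$, gives $\max_{[s,b]}(-d)<(1-\rho)\kappa_-$.

Put $\sigma(y)=d(y)/(1-\rho)$, and let $\ell_y$ be the tangent to $W$ at $y$. Whenever $\sigma(y)\in[-\kappa_-,\kappa_+]$, the gradient inequality at $(y,y)$ gives
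$$v(x',y')\le u(x',y')-\sigma(y)(y'-x')\le\ell_y(x')-\rho\ell_y(y').\tag{6.10}$$
The value function $\tilde V$ of $v$ then satisfies $\tilde V\le\ell_y$, with equality at $y$.

For $y\in[a,b]$, the first inequality in (6.10) is strict whenever $y'\ne x'$. Only the constant path is optimal from such a stock.

For $y\in(0,a)$, we have $\sigma(y)>0$. If $\sigma(y)\le\kappa_+$, (6.10) is strict on downward moves, so no optimal path from $y$ falls. If $\sigma(y)>\kappa_+$, all drifts of $v$ at $y$ are positive, and Lemma 6.1(c) applies. In either case, optimal successors are at least $y$. Symmetrically, optimal successors of $y>b$ are at most $y$.

It remains to exclude jumps over $[a,b]$. Let $x<a$, and let $y>b$ be feasible from $x$. Since $g(x)\subset[0,b]$, we have $u_2(x,b)+\rho W'(b)\le0$. Therefore
$$v(x,y)+\rho\tilde V(y)\le v(x,y)+\rho\ell_b(y)\le v(x,b)+\rho\tilde V(b)-\kappa_+(y-b),$$
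and $y$ is not optimal. Downward jumps are excluded in the same way. Every optimal path is thus monotonic.

With the smallest permitted coefficients, $\|v-u\|\le\max\{\kappa_+\gamma^*,\kappa_-\}=\kappa$. □

### 6.5. Proposition 4.1

**Cost form.** In this and the next subsection, we shift the state space to $X=[-\frac12,\frac12]$. A pair $(x,y)\in X^2$ is feasible if $y+\frac12\le(x+\frac12)/\rho$.

We construct a convex cost function $\delta$ whose partial derivatives are bounded by $3$ in absolute value, and set
$$u(x,y)=\frac{\Lambda(x-\rho y)-\delta(x,y)}{2\Lambda},\qquad\Lambda=\frac7{\rho(1-\rho)}.$$
Then (A.U) and the conditions on $u$ in (A.S) hold. The linear term adds $x_0/2$ to the value of every path. We may therefore minimize discounted $\delta$, and modifications correspond to continuous convex functions $\tilde\delta$. Losses and distances change only by the factor $2\Lambda$.

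Moreover, $V_c(x)-V_c(-\frac12)\ge W(x)-W(-\frac12)\ge c(x+\frac12)$. A loss bound proportional to $x+\frac12$ therefore also bounds the value loss ratio. Below, $c$ and $C$ may change from line to line, and $w_0$ is taken small in terms of $\rho$.

**Step 1: The policy and the minimal cost.** Put
$$x^p=-\frac{\tau}{2(1+\tau)},\qquad f(x)=\tau(x-x^p)^++4(x-\tfrac14)^+,$$
$$h(x)=\begin{cases}x+\tau(x+\frac12)&\text{if }x\le x^p,\\-wf(x)&\text{if }x\ge x^p.\end{cases}$$
The map $h$ is feasible and has the shape required by (A.H) and (A.S). Its maximum is $h(x^p)=0$, and its interior fixed point lies in $(x^p,0)$.

Define $J$, up to a constant, by
$$J'(x)=e^{\min\{x,0\}/w}+f(x).$$
Except at finitely many points, $0<J''\le2/w$. For $x<0$, $J''(x)$ lies between $e^{x/w}/w$ and $(1+\tau)e^{x/w}/w$. Let
$$B(x,z)=J(x)-J(z)-J'(z)(x-z)=\int_z^xJ''(r)(x-r)\,dr.$$
This quantity increases when either argument moves away from the other. The bound on $J''$ gives
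$$\frac w4(J'(x)-J'(z))^2\le B(x,z)\le\frac{(x-z)^2}w.\tag{6.11}$$

We claim that
$$B(h(x),h(z))\le(1+2w)B(x,z)\qquad(x,z\in X).\tag{6.12}$$
There are three cases.

- If $x,z\le x^p$, a change of variable in the integral bounds the left side by $(1+\tau)^3e^{\tau/w}B(x,z)$. This suffices because $\tau\le w^2$.
- If $x,z\ge x^p$, the left side is at most $w(f(x)-f(z))^2$. Since $J''\ge f'$ and $0\le f'\le5$, we have $B(x,z)\ge(f(x)-f(z))^2/10$. This suffices for small $w$.
- If $x^p$ lies between $x$ and $z$, both images are at most $h(x^p)$. The left side is then at most the larger of $B(h(x),h(x^p))$ and $B(h(x^p),h(z))$. The first two cases apply, and both $B(x,x^p)$ and $B(x^p,z)$ are at most $B(x,z)$.

Each $y\le0$ equals $h(y')$ for some $y'$ with $|y'-y|\le\tau(y+\frac12)$. By (6.11),
$$B(y',z)=B(y,z)+B(y',y)+(J'(y)-J'(z))(y'-y)\le\Big(\sqrt{B(y,z)}+\frac{|y'-y|}{\sqrt w}\Big)^2.$$
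Put $\lambda=(1-\rho)/4$. Combining the last inequality with (6.12) and Young's inequality gives, for $y\le0$,
$$G(y,z):=(1-\lambda)B(y,z)-(1-3\lambda)B(y,h(z))\ge\lambda B(y,z)-C\frac{\tau^2}w\big(y+\tfrac12\big)^2.\tag{6.13}$$

**Step 2: The cost function.** For $z\in X$, the function
$$\Pi_z(x,y)=J(x)-B(x,z)-\rho\{J(y)-B(y,h(z))\}$$
is affine, with gradient $\xi_z=(J'(z),-\rho J'(h(z)))$. Extend it to $\mathbb R^2$, and define
$$\delta(P)=\min_{\xi\in\mathbb R^2}\max_{z\in X}\Big\{\Pi_z(P)+\frac\mu2|\xi_z-\xi|^2\Big\},\qquad\mu=\frac{\lambda w}2.$$
Let $\Phi=\max_z\{\Pi_z+\frac\mu2|\xi_z|^2\}$. Substituting $P'=P-\mu\xi$ shows that
$$\delta(P)=\min_{P'}\{\Phi(P')+|P-P'|^2/(2\mu)\}.$$
Thus $\delta$ is the Moreau envelope of a convex function. It is convex, and its gradient is $1/\mu$-Lipschitz [10]. It inherits from $\Phi$ the Lipschitz constant $3$ in each variable.

Choosing $z=x$ in the definition gives
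$$\delta(x,y)\ge J(x)-\rho J(y)+\rho B(y,h(x)).\tag{6.14}$$
Choosing $\xi=(J'(x),-\rho J'(y))$ and using (6.11) gives, for every $P$ and all $x,y\in X$,
$$\delta(P)\le\max_z\{\Pi_z(P)+\lambda B(x,z)+\lambda B(y,h(z))\}.\tag{6.15}$$

Take $P=(x,y)=(x,h(x))$ in (6.15). Since $\rho+\lambda=1-3\lambda$, (6.12) yields $\delta(x,h(x))\le J(x)-\rho J(h(x))$. Together with (6.14), this shows that $J$ is the minimal discounted cost and $h$ is the unique optimal policy.

For $y\le0$, (6.13) and (6.15) give
$$\delta(y,y)-(1-\rho)J(y)\le C(\tau^2/w)(y+\tfrac12)^2.$$
The monotonic path $x,h(x),h(x),\dots$ therefore loses at most $C(\tau^2/w)(x+\frac12)$. This proves the bounds on the loss and the ratios.

**Step 3: The incentive to recover.** Put $t=\lambda/8$ and $I=[-2w,-w/2]$. For $y\in I$, the pair $(y+\rho t,y+t)$ is feasible. We show that
$$\delta(y+\rho t,y+t)\le\delta(y,y)-c\tau/w\qquad(y\in I).\tag{6.16}$$
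By (6.14) and (6.15), it suffices to prove, for all $z\in X$, that
$$G(y,z)+\rho t\{J'(h(z))-J'(z)\}\ge c\tau/w.$$
The error $C\tau^2/w$ in (6.13) is negligible relative to $\tau/w$. It is thus enough to prove a bound of the same form for
$$F(z)=\lambda B(y,z)+\rho t\{J'(h(z))-J'(z)\}.$$

- If $z<-3w$, the second term is nonnegative, and $B(y,z)\ge B(y,-3w)\ge cw$.
- If $-3w\le z\le x^p$, then $h(z)-z\ge\tau/4$. Hence $J'(h(z))-J'(z)\ge e^{-3}\tau/(4w)$.
- If $z>x^p$, then $B(y,z)\ge B(y,x^p)+(z-\frac14)^+\ge cw+(z-\frac14)^+$. Also,
$$J'(z)-J'(h(z))\le1+f(z)-e^{-f(z)}\le2f(z)\le2\tau+8(z-\tfrac14)^+.$$
Since $8t=\lambda$, we obtain $F(z)\ge cw-\tau$.

As $\tau\le w^2$, each case gives $F(z)\ge c\tau/w$. This proves (6.16).

**Step 4: Nearby models.** Let $\tilde\delta$ be continuous and convex, with $\|\tilde\delta-\delta\|\le\zeta$. Its minimal cost is within $\zeta/(1-\rho)$ of $J$. By (6.14), each optimal successor $y$ of $\frac12$ under $\tilde\delta$ satisfies
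$$\rho B(y,h(\tfrac12))\le2\zeta/(1-\rho).$$
Now $h(\frac12)\in[-(1+\tau)w,-w]$, so $B(y,h(\frac12))\ge cw$ for $y\notin I$.

Suppose that $\zeta$ is a sufficiently small multiple of $\tau/w$. Since $\tau/w\le w$, we have $y\in I$. Moreover, (6.16) gives $\tilde\delta(y+\rho t,y+t)<\tilde\delta(y,y)$. All drifts of $-\tilde\delta$ at $y$ are therefore positive. By Lemma 6.1(a), the constant path from $y$ is not optimal. By (6.1), no nonincreasing path from $y$ is better than the constant path.

Every optimal path from $\frac12$ thus falls at first and rises later. Hence $\Delta(u)\ge c\tau/w$. □

### 6.6. Proposition 4.2

Use the cost form of Section 6.5, with
$$\delta(x,y)=\sqrt{w^2+x^2}+\big((x+\tfrac\rho4y-\tfrac14)^+\big)^2+w(x+y)^2.$$
This function is convex, is strictly convex in $y$, and has curvature at most $C/w$. Its middle term vanishes for $x\le\frac18$. For small $w$,
$$|\delta_1|\le3,\qquad|\delta_2|\le\rho/4,\qquad\delta_2(\tfrac12,y)\ge\rho/16.\tag{6.17}$$
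Put $\sigma=(1-\rho)/4$, and assume that $w<\sigma/4$. Every $y\le\sigma$ is feasible from every $x\ge-\sigma$.

**Step 1: The optimal policy.** First allow all moves in $X^2$. Let $J_0$ be the minimal cost and $k$ the unique optimal policy. By the envelope theorem, $J_0'(x)=\delta_1(x,k(x))$ in the interior of $X$. Hence $J_0'(w)>\frac12$ and $J_0'(-w)<-\frac12$.

By (6.17), $k$ takes values in $(-w,w)$ and satisfies
$$\delta_2(x,k(x))+\rho J_0'(k(x))=0.$$
Since $\delta_2$ is strictly increasing in both arguments and $J_0$ is convex, $k$ is strictly decreasing.

The policy $k$ is feasible on $[-w,w]$. The constrained minimal cost $J\ge J_0$ therefore equals $J_0$ on this interval. It follows that $k(x)$ also minimizes $\delta(x,\cdot)+\rho J$ over $X$. The constrained optimal policy is consequently
$$h(x)=\min\{(x+\tfrac12)/\rho-\tfrac12,\ k(x)\}.$$
Its turning point is below $-\sigma$, and its interior fixed point lies in $(-w,w)$. Thus (A.H) and (A.S) hold.

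**Step 2: The loss.** From $x>-\frac12$, follow $h$ until the first date $T$ at which the stock is in $[-w,w]$, and then keep it constant. This path is monotonic. Both it and the optimal path remain in $[-w,w]$ from date $T$ on, so it loses at most $C\rho^Tw$. Feasibility gives $\rho^T\le4(x+\frac12)$. The loss is therefore at most $Cw(x+\frac12)$.

**Step 3: Nearby models with the same diagonal.** Let $\tilde\delta$ be continuous and convex, equal to $\delta$ on the diagonal, with $\|\tilde\delta-\delta\|\le\zeta$. Let $\tilde J$ be its minimal cost. Suppose that $\tilde\delta$ has a monotonic optimal path from $x_0=\frac12$. This path is nonincreasing, and its limit $z$ is steady by continuity. We derive a contradiction when $\zeta$ and $w$ are below a constant depending only on $\rho$.

First, $z\ge-\sigma$. Otherwise $x_t\ge-\sigma>x_{t+1}$ for some $t$. Replace $x_{t+1},x_{t+2},\dots$ by zeros. Under $\delta$, the cost at date $t$ rises by at most $\rho|x_{t+1}|/4$, and each later cost falls by at least $|x_{t+1}|-w$. The net saving, discounted to date $t$, is at least $\rho\sigma/2$. For small $\zeta$, this exceeds $2\zeta/(1-\rho)$, contrary to optimality under $\tilde\delta$.

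Next, let $U(y)=\delta(y,y)/(1-\rho)$ and $\pi=U'(z)$. We have $\tilde J\le U$, with equality at $z$. Since $\tilde J$ is convex and $x_1\ge z$, its left derivatives satisfy
$$\tilde J'(x_1-)\ge\tilde J'(z-)\ge\pi.$$

If $\pi<0$, then $z<0$. By Lemma 6.1(a), $\tilde\delta$ has a subgradient of the form $(p,-\rho p)$ at $(z,z)$. Agreement with $\delta$ on the diagonal forces $p=\pi$. Thus
$$-\rho\pi\sigma\le-\rho\pi(\sigma-z)\le\tilde\delta(z,\sigma)-\tilde\delta(z,z)\le\zeta+w.$$
Whatever the sign of $\pi$, we conclude that $\rho\tilde J'(x_1-)\ge-(\zeta+w)/\sigma$.

Finally, the left derivative of $\tilde\delta(\frac12,\cdot)$ at $x_1$ is at least the slope of its chord over $[-\frac12,x_1]$. This interval has length at least $\frac14$. By (6.17), the slope is at least $\rho/16-8\zeta$. The left derivative of $\tilde\delta(\frac12,\cdot)+\rho\tilde J$ at $x_1$ is therefore at least
$$\frac\rho{16}-8\zeta-\frac{\zeta+w}\sigma>0.$$
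A slightly smaller $x_1$ would reduce the cost, which is the desired contradiction. □

### 6.7. Theorem 4.3

The upper bounds follow from Propositions 3.2 and 3.3 and from $\Delta\le\Delta_f$.

For the lower bounds, note that multiplying $u$ by a factor in $(0,1]$ preserves all the assumptions. It multiplies the curvature bound, the loss, $\Delta$ and $\Delta_f$ by that factor.

In Proposition 4.1, take
$$w=w_0\max\{1/M,\varepsilon^{1/3}\},\qquad\tau=(w_0^3\varepsilon w)^{1/2}\le w^2.$$
The curvature is at most $CM$, the loss is at most $C\varepsilon$, and $\Delta\ge c\min\{\sqrt{M\varepsilon},\varepsilon^{1/3}\}$.

In Proposition 4.2, put $\theta=\min\{\sqrt{M\varepsilon},1\}$, take $w=w_0\varepsilon/\theta\le w_0$, and multiply $u$ by $\theta$. The curvature is at most $C\theta^2/\varepsilon\le CM$, the loss is at most $C\varepsilon$, and $\Delta_f\ge c\theta$.

In each case, a further factor depending only on $\rho$ brings the curvature to at most $M$ and the loss to at most $\varepsilon$. □
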